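# Sharp worst-case bounds for inexact column-and-constraint generation with continuous recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact column-and-constraint generation (i-C&CG) method of Tsang, Shehadeh and Curtis is known to terminate finitely. We determine how many iterations it can take and how accurately it can be forced to solve its master problems. We assume continuous recourse, a fixed number $n\ge2$ of first-stage variables, a bounded condition number, and a solver that may return any master solution within its tolerance. For a fixed initial tolerance in $(0,0.1]$ and a target gap $\varepsilon$, the worst-case iteration count is $\Theta(\varepsilon^{-(n-1)/2}\log(1/\varepsilon))$. Replacing the method's possibly invalid bound update by the valid one raises the count to $\Theta(\varepsilon^{-n/2})$. The saving has a price: backtracking can drive the master tolerance down to $\Theta(\varepsilon^{(n+1)/2})$. A two-line modification needs $\Theta(\varepsilon^{-(n-1)/2})$ iterations and no tolerance below order $\varepsilon$, and no rule for choosing bounds and tolerances improves on either order. We also give compact binary instances on which i-C&CG with a lexicographic solver is forced into an exact master solve, even for a target gap of 50%.

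## 1. Introduction

Column-and-constraint generation (C&CG) is a standard method for two-stage robust optimization (RO) [13]. It alternates between a master problem over a subset of scenarios and a subproblem that finds a worst-case scenario. Because the master problem is often the bottleneck, many authors have proposed solving it approximately, both in Benders decomposition [2, 7] and in scenario generation [3, 9, 10].

The i-C&CG method of Tsang, Shehadeh and Curtis [11] adds two devices to this idea. The first is a constraint that keeps the master objective above the value of the previous master solution. We call this bound the *floor*. It may exceed the true optimal value. The second is a backtracking routine that resets the floor and tightens the master tolerance. The authors prove finite termination and report substantial computational gains. They note that one could use the solver's valid bound as the floor, and they prefer the aggressive floor on empirical grounds [11, Remark 2].

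Quantitative results are available for related methods with exact master solves. Packing arguments give $O(\varepsilon^{-n})$ iterations for cutting-set and cutting-plane methods in dimension $n$ [5, 8]. For dual dynamic programming, Zhang and Sun [14] prove upper bounds of this order and, in the convex case, lower bounds of order $\varepsilon^{-(n/2-1)}$. We know of no bounds that measure the effect of the master tolerance, the floor or backtracking.

In this paper, we measure all three, with matching upper and lower bounds that are uniform in the initial master tolerance $\eta\in[0,1/10]$. For continuous recourse, fixed $n\ge2$ and a bounded condition number, we obtain the following.

- For fixed $\eta>0$ and an arbitrary solver, the aggressive floor lowers the worst-case exponent from $n/2$ to $(n-1)/2$, up to a logarithm. This advantage disappears for solvers that scan the feasible set in a fixed order (Theorem 8).
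- The aggressive floor lets master errors compound. It can force a tolerance of order $\varepsilon^{(n+1)/2}$, whereas the valid floor never forces one below order $\varepsilon$ (Theorem 8).
- Capping the floor and changing the backtracking test removes both the logarithm and the loss in tolerance (Theorem 9). No policy for choosing floors and tolerances does better in order of magnitude (Proposition 5).

These are worst-case statements about iterations and tolerances. They do not concern solver time, and they do not conflict with the experiments in [11].

Two classical ideas enter our proofs. The upper bounds use Dudley's device of moving points along normals onto a larger sphere [1]. The lower bounds place many nearly independent cuts around a sphere, as in Nemirovski's example for Kelley's method (see [4, Chapter XV]).

Sections 2 and 3 describe the problem and the method. Section 4 proves the bounds and presents the modified method. Section 5 gives the binary example, in which the algorithmic parameters are fixed and $n$ grows.

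## 2. Two-stage RO Problem and Assumptions

We study the problem

$$
v^\star=\min_{x\in\mathcal X}\Big\{c^\top x+\max_{\xi\in\Xi}Q(x,\xi)\Big\},\qquad 
Q(x,\xi)=\min\{q^\top y: y\ge0,\ Tx+Wy+C\xi\ge h\}. \tag{1}
$$

The set $\mathcal X\subset\mathbb R^n$ is compact and may be discrete, the set $\Xi$ is finite or a polytope, and $y$ is continuous. We write

$$
F(x,\xi)=c^\top x+Q(x,\xi),\qquad f_{\mathcal S}(x)=\max_{\xi\in\mathcal S}F(x,\xi),\qquad f=f_\Xi,
$$

with $f_\emptyset=-\infty$. As in [11], we assume that $F$ is finite and bounded below by a positive constant on $\mathcal X\times\Xi$.

By linear programming duality, there is a number $G$ such that every $(x,\xi)\in\mathcal X\times\Xi$ admits a vector $g$ with $\|g\|\le G$ and

$$
F(x',\xi)\ge F(x,\xi)+g^\top(x'-x)\qquad\text{for all }x'\in\mathcal X. \tag{2}
$$

Norms are Euclidean unless indicated. If $\mathcal X$ lies in a ball of radius $R$, we call $GR/v^\star$ the *condition number*. Let $\mathcal P(n,\kappa)$ be the class of instances with condition number at most $\kappa$. The dimensions of $\xi$ and $y$ are unrestricted. The methods below depend only on the values of $F$ and use relative gaps. We may therefore assume that $v^\star=1$, that $\mathcal X$ lies in the unit ball, and that $G\le\kappa$.

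## 3. The Inexact Column-and-constraint Generation (i-C&CG) Method

Given a scenario set $\mathcal S$ and a floor $\overline L\ge0$, the master problem is

$$
v=\min_{x\in\mathcal X,\ \delta}\big\{c^\top x+\delta:\ \delta\ge Q(x,\xi)\ \ \forall\xi\in\mathcal S,\ \ c^\top x+\delta\ge\overline L\big\}
=\max\Big\{\overline L,\ \min_{x\in\mathcal X} f_{\mathcal S}(x)\Big\}. \tag{3}
$$

A solver with tolerance $\tau$ returns a point $x\in\mathcal X$ and numbers $L$ and $U$ such that

$$
\overline L\le L\le v,\qquad U\ge\max\{\overline L,f_{\mathcal S}(x)\},\qquad (1-\tau)U\le L. \tag{4}
$$

Algorithm 1 restates [11, Algorithm 2] with a common initial value $\eta$ for all master tolerances, as in the experiments of that paper. No time limit is imposed. Our $\underline L$ is the bound denoted $L^\ell$ there.

> **Algorithm 1: i-C&CG method**
>
> **Initialization.** Choose $0<\tilde\varepsilon<\varepsilon<1$, $\alpha\in(0,1)$ and $\eta\in[0,1)$. Set $\mathcal S=\emptyset$, $\overline L=\underline L=0$, $\overline U=\infty$ and $\tau=\eta$.
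>
> **1. Master problem.** Obtain $(x,L,U)$ satisfying (4). If $L>\overline L$, set $\underline L\leftarrow L$. Then set $\overline L\leftarrow U$ (*U-rule*) or $\overline L\leftarrow L$ (*L-rule*).
>
> **2. Subproblem.** Find $\xi\in\Xi$ with $F(x,\xi)=f(x)$. Set $\overline U\leftarrow\min\{\overline U,f(x)\}$.
>
> **3. Optimality test and backtracking.** If $\underline L>(1-\varepsilon)\overline U$, terminate. Otherwise, perform one of the following and return to step 1.
> - *Exploitation:* if $U>(1-\tilde\varepsilon)\overline U$, set $\overline L\leftarrow\underline L$ and $\tau\leftarrow\alpha\tau$.
> - *Exploration:* otherwise, add $\xi$ to $\mathcal S$.

The U-rule is the method proposed in [11], and the L-rule is the alternative in its Remark 2. For $\eta=0$, both reduce to C&CG.

If $L>\overline L$, then (3) gives $L\le\min f_{\mathcal S}\le v^\star$. Hence $\underline L\le v^\star\le\overline U$ at all times. Each iteration starts with $\underline L\le\overline L$, so $\underline L$ never decreases.

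An *iteration* is one pass through steps 1–3. We call $x$ *explored* if its iteration ends in exploration. No point is explored twice, because afterwards $f_{\mathcal S}(x)=f(x)\ge\overline U$. The exploitation steps divide a run into *phases* $t=0,1,\dots$, and phase $t$ uses the tolerance $\tau_t=\alpha^t\eta$.

We consider two kinds of solver. An *arbitrary solver* may give any answer satisfying (4), which is the model in [11]. For the second kind, call $x$ *acceptable* if $f_{\mathcal S}(x)$ is at most the *threshold* $v/(1-\tau)$. A *scanning solver* has a fixed total order on $\mathcal X$, such as the lexicographic order, and always returns the first acceptable point. It reports the best possible numbers for that point:

$$
L=v,\qquad U=\max\{\overline L,f_{\mathcal S}(x)\}. \tag{5}
$$

This is an idealized depth-first search that stops as soon as the gap is met. Lower bounds for such a solver cannot be attributed to weak dual bounds or to slack in $\delta$.

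## 4. Worst-case Analysis of the i-C&CG Method

Throughout this section, we fix $n\ge2$, $\kappa\ge1$ and $\alpha,\theta\in(0,1)$, and we set

$$
\tilde\varepsilon=\theta\varepsilon,\qquad A=\varepsilon^{-(n-1)/2}.
$$

Instances belong to $\mathcal P(n,\kappa)$. The results hold for all $\eta\in[0,1/10]$ and all $\varepsilon\in(0,\varepsilon_0]$. The number $\varepsilon_0$ and all implied constants depend only on $(n,\kappa,\alpha,\theta)$. For small $\varepsilon_0$, the condition $\tilde\varepsilon<\varepsilon/(1+\varepsilon)$ of [11] is satisfied.

We prove upper bounds in Section 4.1 and matching lower bounds in Section 4.2. Section 4.3 treats the modified method.

### 4.1. Upper Bounds

Proposition 1 counts points whose cost is underestimated by all earlier scenarios (see Appendix A for a proof). The square-root dependence on $w$ is what makes our bound for the L-rule sharp.

**Proposition 1.** *Let $x_1,\dots,x_m\in\mathcal X$ have worst-case scenarios $\xi_1,\dots,\xi_m$. Let $\lambda\in\mathbb R$, $w\ge0$ and $\Delta\in(0,1]$. Suppose that $f(x_j)\ge\lambda$ for all $j$ and that*

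$$
F(x_j,\xi_i)\le\min\{\lambda+w,\ f(x_j)-\Delta\}\qquad\text{for all }i<j.
$$

*Then $m=O\big(\Delta^{-(n-1)/2}\sqrt{1+w/\Delta}\big)$.*

Next, we limit the tolerances at which exploitation can occur. The argument follows that of [11, Proposition 2], and it applies to every instance and every choice of parameters in Algorithm 1.

**Proposition 2.** *Suppose that a phase with $m$ iterations and tolerance $\tau$ ends in exploitation. Then $m\tau>\varepsilon-\tilde\varepsilon$ under the U-rule, and $\tau>\varepsilon-\tilde\varepsilon$ under the L-rule.*

*Proof.* The phase starts with $\overline L=\underline L$. Under the U-rule, each solve has either $L$ equal to the old floor or $L$ equal to the new value of $\underline L$. By (4) and induction, $(1-\tau)^kU\le\underline L$ after the $k$th solve. At the exploitation step,

$$
(1-\varepsilon)\overline U\ge\underline L\ge(1-\tau)^mU>(1-\tau)^m(1-\tilde\varepsilon)\overline U\ge(1-m\tau-\tilde\varepsilon)\overline U .
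$$

Under the L-rule, $\underline L=L\ge(1-\tau)U$ after every solve, so the same chain holds with $m$ replaced by 1. ∎

**Proposition 3.**

*(a) Under the U-rule, there are $O(A\log(2+A\eta/\varepsilon))$ iterations, and every tolerance is $\Omega(\min\{\eta,\varepsilon/A\})$.*

*(b) Under the L-rule, there are $O(A\sqrt{1+\eta/\varepsilon})$ iterations, and every tolerance is $\Omega(\min\{\eta,\varepsilon\})$.*

*(c) Under the L-rule with a scanning solver, there are $O(A\log(2+\eta/\varepsilon))$ iterations.*

*Proof.* Take any finite set of exploration iterations, indexed in order of occurrence. Let $\overline U_j$ be the value of $\overline U$ after step 2 of iteration $j$. Since $1\le\overline U_j\le f(x_j)$, we have for $i<j$

$$
F(x_j,\xi_i)\le U_j\le(1-\tilde\varepsilon)\overline U_j\le f(x_j)-\tilde\varepsilon. \tag{6}
$$

By Proposition 1 with $w=0$ and $\Delta=\tilde\varepsilon$, the set has $O(A)$ members whenever some $\lambda$ satisfies

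$$
U_j\le\lambda\le f(x_j)\qquad\text{for all of its members }j. \tag{7}
$$

(a) Consider the first $m$ explorations of a phase. The floor makes $U_j$ nondecreasing, so $U_j\le U_m\le\overline U_m\le f(x_j)$. Thus (7) holds, and every phase has $O(A)$ iterations. By Proposition 2, a phase that ends in exploitation has $\tau_t=\Omega(\varepsilon/A)$. Both claims follow because $\tau_t=\alpha^t\eta$.

(b) Here $L\le1$ in every iteration, so $U\le1/(1-\eta)\le1+2\eta$. We apply Proposition 1 to the explorations of the whole run, using (6) with $\lambda=1$, $w=2\eta$ and $\Delta=\tilde\varepsilon$. This gives $O(A\sqrt{1+\eta/\varepsilon})$ explorations. By Proposition 2, there are $O(\log(2+\eta/\varepsilon))$ phases, and no tolerance is below $\min\{\eta,\alpha(\varepsilon-\tilde\varepsilon)\}$.

(c) It suffices to show that each phase has $O(A)$ iterations. Consider its first $m$ explorations. Their thresholds $V_1,\dots,V_m$ are nondecreasing and satisfy $U_j\le V_j$. Let $k$ be the first index with $V_k>\overline U_k$, or $k=m+1$ if there is none. The indices $j<k$ satisfy (7) with $\lambda=V_{k-1}$.

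Now let $k\le j<m$. Then $U_{j+1}\le\overline U_k<V_j$, so $x_{j+1}$ was already acceptable in iteration $j$. It therefore comes after $x_j$ in the solver's order. Hence $x_j$ is not acceptable in iteration $j+1$, which gives $f(x_j)>V_{j+1}\ge V_k$. Since also $U_j\le\overline U_k<V_k$, these indices satisfy (7) with $\lambda=V_k$. Thus $m=O(A)$. ∎

### 4.2. Lower Bounds

All instances in this subsection have the form

$$
\mathcal X=\{z_1,\dots,z_m,0\},\qquad \Xi=\Big\{\xi\in\mathbb R^m_+:\sum_i\xi_i\le1\Big\},\qquad F(0,\xi)=1,\qquad F(z_i,\xi)=a_i+(b_i-a_i)\xi_i, \tag{8}
$$

where $1\le a_i<b_i$. We call $a_i$ the *apparent value* of $z_i$ and $b_i=f(z_i)$ its *true value*. The unique worst-case scenario for $z_i$ is the $i$th unit vector. If $\mathcal S$ is a nonempty set of such scenarios, then $v=\max\{\overline L,1\}$. Moreover, $f_{\mathcal S}(z_i)$ equals $b_i$ if the scenario of $z_i$ is in $\mathcal S$, and $a_i$ otherwise.

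Proposition 4 shows that many such points fit into dimension $n$ with condition number 1 (see Appendix B for a proof).

**Proposition 4.** *There is a constant $c_0=c_0(n)>0$ with the following property. Let $\Delta>0$ and $5/4\ge\beta_0>\dots>\beta_{P-1}\ge1+\Delta$ satisfy*

$$
\sum_{p=0}^{P-2}\frac{\Delta}{\beta_p-\beta_{p+1}}\le\frac14. \tag{9}
$$

*Then an instance (8) in $\mathcal P(n,1)$ can be formed from the origin and the following points, or any subset of them:*

- *for each $p$, a **ring** of $M=\lceil c_0\Delta^{-(n-1)/2}\rceil$ points with true value $\beta_p$ and any prescribed apparent values in $[\beta_p-\Delta,\beta_p)$;*
- *up to $c_0(\beta_0-1)^{-(n-1)/2}$ **free points** with any prescribed values $1\le a_i<b_i\le\beta_0$.*

We will twice use the equally spaced levels

$$
\beta_p=1+4P(P-p)\Delta,\qquad p=0,\dots,P-1, \tag{10}
$$

which satisfy (9).

Our first lower bound holds for every policy of floors and tolerances.

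**Proposition 5.** *Consider any method that alternates master problems (3) and subproblems. Before each master problem, it may choose any $\overline L\ge0$, any $\tau\in[0,1)$ and any set $\mathcal S$ of previously generated scenarios. Suppose that it stops only when $(1-\varepsilon)\overline U<v^\star$. There are an instance and a scanning solver for which it cannot stop before solving $\Omega(A)$ master problems with $\tau<2\varepsilon$.*

*Proof.* Take one ring with $\Delta=2\varepsilon$, true value $1+2\varepsilon$ and apparent value 1. Use the order $z_1,\dots,z_M,0$. Since $(1-\varepsilon)(1+2\varepsilon)\ge1$, the method cannot stop before the solver returns the origin. Until then, every ring point that has not been returned is acceptable, so all ring points are returned before the origin. If $\tau\ge2\varepsilon$, then $z_1$ is acceptable and is returned. Hence $z_2,\dots,z_M$ and the origin each require a solve with $\tau<2\varepsilon$. ∎

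In the next two proofs, the solver reports the numbers (5), the origin comes last, and all true values are at least $1+2\varepsilon$. The first iteration then has $L=U=0$ and ends in exploration. From the second solve on, $\underline L=1$. Algorithm 1 cannot terminate before the origin is returned.

**Proposition 6.** *Under the L-rule, there are runs with $\Omega(A\sqrt{1+\eta/\varepsilon})$ iterations. With a scanning solver, there are runs with $\Omega(A\log(2+\eta/\varepsilon))$ iterations.*

*Proof.* Let $\Delta=2\varepsilon$ and $K=8/(1-\alpha)^2$. By Proposition 5, we may assume that $\eta\ge K\varepsilon$. For every $\beta\le5/4$, we have $\beta-\Delta\le(1-\tilde\varepsilon)\beta$.

For the first claim, take the levels (10) with $P=\lfloor\sqrt{\eta/(8\varepsilon)}\rfloor$, so that $\beta_0\le1+\eta$. Give the points of ring $p$ the apparent value $\beta_p-\Delta$. The solver returns the points of ring 0, then those of ring 1, and so on. After the first iteration, a point of ring $p$ has $L=1$ and $U=\beta_p-\Delta\le1+\eta$, so (4) holds with $\tau=\eta$. Since $\overline U=\beta_p$, the point is explored. The run has at least $PM$ iterations.

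For the second claim, let $P$ be the number of indices $t\ge0$ with $\tau_t\ge K\varepsilon$. Then $P=\Theta(\log(2+\eta/\varepsilon))$. Put $V_t=1/(1-\tau_t)$ and $\beta_t=V_t+\tilde\varepsilon$ for $t<P$. These levels lie in $[1+8\varepsilon,5/4]$. They satisfy (9), because

$$
\beta_t-\beta_{t+1}\ge(1-\alpha)\tau_t\qquad\text{and}\qquad\sum_{t<P}\frac1{\tau_t}\le\frac1{(1-\alpha)K\varepsilon}.
$$

Give the last point of ring $t$ the apparent value $V_t$, and its other points the apparent value $\beta_t-\Delta$. Order the rings by $t$.

Apart from the first iteration, the threshold in phase $t$ is $V_t$. By induction on $t$, all points of earlier rings have $f_{\mathcal S}\ge V_{t-1}>V_t$. The explored points of ring $t$ have $f_{\mathcal S}=\beta_t>V_t$. The solver therefore returns the points of ring $t$ in order, with $\overline U=\beta_t$. All but the last are explored. The last has $U=\beta_t-\tilde\varepsilon>(1-\tilde\varepsilon)\beta_t$ and causes exploitation. Again, there are at least $PM$ iterations. ∎

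For the U-rule, we use points that raise the floor in small steps, each within the current tolerance.

**Proposition 7.** *Under the U-rule with a scanning solver, there are runs that reach a tolerance $O(\min\{\eta,\varepsilon/A\})$, and there are runs with $\Omega(A\log(2+A\eta/\varepsilon))$ iterations.*

*Proof.* By Proposition 5, we may assume that $\eta>0$.

*Ladders.* Given $\tau>0$ and a level $\beta\ge1+2\varepsilon$, let $u_j=(1-\tau)^{-j}$. Let $J\ge1$ be the least index with $u_J>(1-\tilde\varepsilon)\beta$. The *ladder* for $(\tau,\beta)$ is a list of $J$ free points, called rungs, with true value $\beta$ and apparent values

$$
u_1,\ \dots,\ u_{J-1},\ \min\{u_J,\beta-\tilde\varepsilon\}.
$$

Since $1+(J-1)\tau\le u_{J-1}\le\beta$, we have

$$
J\le1+(\beta-1)/\tau. \tag{11}
$$

Take ladders for $\tau_0,\tau_1,\dots,\tau_{N-1}$ with nonincreasing levels, and list them in this order. In front of them, place one more free point whose true value is the first level and whose apparent value exceeds 1. This point is explored in the first iteration. We claim that, for $t<N$, phase $t$ explores all rungs of ladder $t$ except the last and then ends in exploitation.

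Call $x$ *spent* if $f_{\mathcal S}(x)>(1-\tilde\varepsilon)f(x)$. Explored points and last rungs are spent. Returning a spent point other than the origin causes exploitation, because $\overline U\le f(x)$ after step 2.

By induction, when ladder $t$ is reached, all points before it are spent and $v=1=u_0$. Let $\beta$ be its level. Suppose that its first $j-1$ rungs have been explored and that $v=u_{j-1}$, so the threshold is $u_j$.

- If $j<J$, every point before rung $j$ has $f_{\mathcal S}>(1-\tilde\varepsilon)\beta\ge u_j$. The solver returns rung $j$, with $U=u_j$ and $\overline U=\beta$. The rung is explored and the floor becomes $u_j$.
- If $j=J$, the last rung is acceptable. The solver returns it or an earlier point, and this point is spent. Exploitation then resets the floor to 1.

This proves the claim.

*The tolerance.* Use the level $1+2\varepsilon$ for all ladders, and include a ladder for every $t$ with $\tau_t\ge K'\varepsilon/A$. By (11), the number of free points is at most

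$$
O(\log(1/\varepsilon))+\frac{2A}{(1-\alpha)K'}.
$$

For a large constant $K'$ and small $\varepsilon_0$, this is at most $c_0(2\varepsilon)^{-(n-1)/2}$. Proposition 4 supplies the instance, with $P=1$, $\Delta=2\varepsilon$ and the ring omitted. By the claim, the run reaches a tolerance below $K'\varepsilon/A$, and no tolerance exceeds $\eta$.

*Inserting rings.* Let $\Delta=4\varepsilon$, and consider a ladder with $\tau\le\varepsilon$ and level $\beta\in[1+\Delta,5/4]$. Then

$$
u_{J-2}=(1-\tau)^2u_J>(1-3\varepsilon)\beta>\beta-\Delta\ge1,
$$

so $J\ge3$. Directly after rung $J-2$, insert a ring with true value $\beta$ and apparent value $\beta-\Delta$. When the solver reaches the ring, the floor is $u_{J-2}$ and the threshold is $u_{J-1}\le(1-\tilde\varepsilon)\beta$. No earlier point is acceptable, while every unexplored ring point is. The ring points are thus returned in order and explored, each with $U=u_{J-2}$. They leave the floor unchanged and become spent, so the claim remains true.

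*The iteration count.* Let $t_0=O(\log(1/\varepsilon))$ be the first index with $\tau_{t_0}\le\varepsilon$, and put $\Lambda=A\tau_{t_0}/\varepsilon\le A$. Then

$$
\log(2+\Lambda)=\Theta(\log(2+A\eta/\varepsilon)).
$$

Indeed, the two logarithms are equal if $\eta\le\varepsilon$, and both are $\Theta(\log(1/\varepsilon))$ otherwise. By Proposition 5, we may assume that $\Lambda$ exceeds any given constant.

Take the levels (10) with $P=\lfloor\frac12\log_{1/\alpha}\Lambda\rfloor$. Then $\beta_0=1+16P^2\varepsilon\le5/4$ for small $\varepsilon_0$. Give ladders $0,\dots,t_0-1$ the level $\beta_0$. For $p<P$, give ladder $t_0+p$ the level $\beta_p$ and insert ring $p$ into it.

All these ladders have tolerance at least $\tau_{t_0}\Lambda^{-1/2}=\varepsilon\Lambda^{1/2}/A$. Summing (11) as a geometric series, we need

$$
O\big(\log(1/\varepsilon)+P^2A\Lambda^{-1/2}\big)
$$

free points. Proposition 4 provides $c_0(4P)^{-(n-1)}A$ of them. Since $P=O(\log\Lambda)$ and $\Lambda\le A$, this is enough when $\Lambda$ is large and $\varepsilon_0$ is small. The run explores all $PM=\Omega(A\log\Lambda)$ ring points. ∎

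Propositions 3, 5, 6 and 7 together prove our main result.

**Theorem 8.** *Fix $n\ge2$, $\kappa\ge1$ and $\alpha,\theta\in(0,1)$. Let $\tilde\varepsilon=\theta\varepsilon$ and $A=\varepsilon^{-(n-1)/2}$. Uniformly for $\eta\in[0,1/10]$ and sufficiently small $\varepsilon$, the worst case of Algorithm 1 over $\mathcal P(n,\kappa)$ is as follows, up to constant factors.*

| | Iterations, arbitrary solver | Iterations, scanning solver | Smallest tolerance, either solver |
|---|---|---|---|
| U-rule | $A\log(2+A\eta/\varepsilon)$ | $A\log(2+A\eta/\varepsilon)$ | $\min\{\eta,\ \varepsilon^{(n+1)/2}\}$ |
| L-rule | $A\sqrt{1+\eta/\varepsilon}$ | $A\log(2+\eta/\varepsilon)$ | $\min\{\eta,\ \varepsilon\}$ |

**Remark 1.** For an arbitrary solver, the U-rule has the better worst-case count when $\eta$ is large compared with $\varepsilon\log^2(1/\varepsilon)$. When $\eta=\varepsilon$, it is worse than the L-rule by a factor of order $\log(1/\varepsilon)$.

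**Remark 2.** In the ring and ladder constructions of Propositions 6 and 7, all apparent values exceed 1. The second master problem of exact C&CG then has the origin as its only optimal point, and C&CG stops after two iterations. The long runs on these instances are therefore due entirely to inexactness.

### 4.3. A Variant of i-C&CG

The limits in Proposition 5 can be attained while keeping a possibly invalid floor and a loose initial tolerance. The *capped variant* makes two changes to Algorithm 1.

1. In step 1, after updating $\underline L$, set $\overline L\leftarrow\min\{U,\ \underline L/(1-\tau)\}$.
2. In step 3, choose exploitation if $\underline L>(1-\tau)^3\overline U$, and exploration otherwise.

The first change prevents errors from compounding. The second ties the tolerance to the actual relative gap $\Gamma=1-\underline L/\overline U$ and removes the parameter $\tilde\varepsilon$. Adaptive master tolerances appear in [7, 10], and counting iterations in groups with comparable gaps is familiar from level methods [6].

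**Theorem 9.** *Under the assumptions of Theorem 8, the capped variant terminates in $O(\varepsilon^{-(n-1)/2})$ iterations with any solver. Every master tolerance is at least $\min\{\eta,\alpha\Gamma/3\}$, where $\Gamma\ge\varepsilon$ is the gap at the start of the iteration.*

*Proof.* As in Section 3, $\underline L$ is valid and nondecreasing, so $\Gamma$ is nonincreasing. In each solve, $L$ equals either the new value of $\underline L$ or the old floor. In both cases $L\le\underline L/(1-\tau)$, and hence $U\le\underline L/(1-\tau)^2$.

Consider the first $m$ explorations of a phase. Evaluate $\underline L$, $\overline U$ and $\Gamma$ at the last of them, and put $\lambda=\underline L/(1-\tau)^2$. Then $U_j\le\lambda$ and $f(x_j)\ge\overline U$ for all $j\le m$. The tests in step 3 give $\Gamma\ge\varepsilon$ and $1-\Gamma\le(1-\tau)^3$. Therefore $\Gamma\ge\tau$ and

$$
\lambda=\frac{1-\Gamma}{(1-\tau)^2}\,\overline U\le(1-\Gamma)^{1/3}\,\overline U\le\overline U-\frac{\Gamma}{3}.
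$$

Proposition 1 with $w=0$ and $\Delta=\max\{\varepsilon,\tau\}/3$ shows that the phase has $O(\max\{\varepsilon,\tau\}^{-(n-1)/2})$ iterations.

At an exploitation step, $\varepsilon\le\Gamma<1-(1-\tau)^3\le3\tau$. This proves the bound on the tolerances. It also shows that every phase but the last has $\tau_t>\varepsilon/3$. The bounds on the lengths of these phases form a geometric series with sum $O(A)$, and the last phase adds $O(A)$. ∎

## 5. An Example with Binary First-stage Variables

The instances of Section 4 grow as $\varepsilon$ decreases. We now show that the tolerance can also collapse for fixed algorithmic parameters, on instances of size polynomial in $n$.

**Theorem 10.** *Fix $\alpha,\eta\in(0,1)$ and $0<\tilde\varepsilon<\varepsilon\le1/2$. For every integer $m$ with $2^m\ge1/\eta$, there is an instance of (1) with the following properties.*

*(a) It has $\mathcal X=\{0,1\}^n$ with $m<n\le m+\log_2m+O(1)$, a box uncertainty set, and $O(n)$ recourse variables and constraints.*

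*(b) Every run of C&CG terminates within two iterations.*

*(c) With the lexicographic scanning solver, the U-rule takes more than $\alpha(\varepsilon-\tilde\varepsilon)2^m$ iterations. It reaches a master problem with $\tau<2^{-m}$ in which only optimal points are acceptable.*

*Proof.* Let $\sigma=2^{-m}$, and let $N$ be the number of indices $t\ge0$ with $\tau_t\ge\sigma/(1+\sigma)$. Then $1\le N\le1+(m+1)/\log_2(1/\alpha)$. Put $r=\lceil\log_2(N+1)\rceil$ and $d=r+m$.

The first-stage vector is $(x_0,x)\in\{0,1\}\times\{0,1\}^d$. Let $k(x)$ be the integer whose binary digits are the last $m$ entries of $x$, most significant first. Set $\Xi=[0,1]^d$ and

$$
F((x_0,x),\xi)=\max\Big\{1+\sigma\big(1-x_0+k(x)\big),\ \ 2\big(\|x-\xi\|_1-d+1-x_0\big)\Big\}.
$$

This is the value of a linear program with $d+1$ variables and $2d+2$ constraints, which proves (a).

If $x_0=1$, then $F=1+\sigma k(x)$ in every scenario. If $x_0=0$, then $F\ge1+\sigma$. For $\mathcal S\ne\emptyset$, the minimizers of $f_{\mathcal S}$ are therefore the points with $x_0=1$ and $k(x)=0$. They have $f=v^\star=1$, which proves (b).

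The points with $x_0=0$ come first in the lexicographic order. They form blocks $0,\dots,2^r-1$, each listed by increasing $k$, and they all have $f=2$. If $k(x)<2^m-1$, the unique worst-case scenario is $\mathbf 1-x$. In that scenario, the second term of $F$ is nonpositive at every other point of $\mathcal X$. The last point of a block has $F=2$ in every scenario, so it cannot be explored after the first iteration. Consequently, once $\mathcal S\ne\emptyset$, an unexplored point with $x_0=0$ has $f_{\mathcal S}=1+(k+1)\sigma$.

We show by induction that, for $t<N$, phase $t$ returns only points of blocks $0,\dots,t+1$ and ends in exploitation. The first iteration returns the first point of block 0. In any other iteration of phase $t$, let $k$ index the first unexplored point of block $t+1$. If $k=0$, then $v\ge1$. If $k\ge1$, then point $k-1$ was explored in this phase, so the floor is at least $1+k\sigma$. In both cases,

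$$
(1-\tau_t)\big(1+(k+1)\sigma\big)\le\frac{1+(k+1)\sigma}{1+\sigma}\le1+k\sigma\le v .
$$

Point $k$ is thus acceptable, and the solver does not go past it. Hence $\overline U=2$ and $\underline L\le1\le(1-\varepsilon)\overline U$, so the method does not terminate. Since no point is explored twice, the phase ends in exploitation.

The run therefore reaches phase $N$, in which $\tau_N<\sigma/(1+\sigma)$. The first master problem of this phase has $v=1$. Its nonoptimal points have $f_{\mathcal S}\ge1+\sigma$ and are not acceptable. Finally, $\tau_{N-1}<\sigma/\alpha$, so by Proposition 2, phase $N-1$ alone has more than $\alpha(\varepsilon-\tilde\varepsilon)2^m$ iterations. ∎

**Remark 3.** The tolerance reached in Theorem 10 is $O(n2^{-n})$, which is within a factor $O(n)$ of the worst possible. Indeed, if $\mathcal X\subseteq\{0,1\}^n$, a phase has at most $2^n+1$ iterations. By Proposition 2, no tolerance is then below $\min\{\eta,\alpha(\varepsilon-\tilde\varepsilon)/(2^n+1)\}$.

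**Remark 4.** Consider the values $\varepsilon=\eta=2\%$, $\tilde\varepsilon=1.5\%$ and $\alpha=0.8$ used in [11]. Taking $m=20$ gives $N=45$ and an instance with 27 binary variables on which the U-rule reaches a tolerance below $10^{-6}$. With the same values, the L-rule never uses a tolerance below $0.4\%$ on any instance.

## Appendix A. Proof of Proposition 1

Both appendices use the following packing estimate. For $0<\rho\le2$, a largest $\rho$-separated subset of the unit sphere in $\mathbb R^n$, or of a fixed spherical cap, has $\Theta(\rho^{-(n-1)})$ points. This is the usual volume argument [12, Section 4.2], applied to surface measure.

*Step 1: a count for unit normals.* Let $0<\rho\le1$. Suppose that points $x_i$ in the unit ball and unit vectors $\omega_i$, $i\in I$, satisfy

$$
(\omega_i-\omega_j)^\top(x_i-x_j)\ge\rho\qquad\text{for all }i\ne j. \tag{A.1}
$$

We show that $|I|=O(\rho^{-(n-1)/2})$. Choose $t_i\ge1$ such that $y_i=x_i+t_i\omega_i$ has norm 2. Then

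$$
(\omega_i-\omega_j)^\top(y_i-y_j)\ge\rho+\frac{t_i+t_j}{2}\|\omega_i-\omega_j\|^2\ge2\sqrt\rho\,\|\omega_i-\omega_j\|.
$$

By (A.1), $\omega_i\ne\omega_j$, so $\|y_i-y_j\|\ge2\sqrt\rho$. The packing estimate gives the claim.

*Step 2: grouping the points.* Let $g_j$ satisfy (2) at $(x_j,\xi_j)$. Write

$$
s_j=\|g_j\|,\qquad f_j=f(x_j),\qquad d_j=\max\{\Delta,\ f_j-\lambda-w\}.
$$

For $i<j$, we have $F(x_j,\xi_i)\le f_j-d_j$ and $F(x_i,\xi_j)\le f_i$. By (2),

$$
g_i^\top(x_i-x_j)\ge f_i-f_j+d_j,\qquad g_j^\top(x_j-x_i)\ge f_j-f_i. \tag{A.2}
$$

Adding these inequalities gives

$$
d_j\le2(s_i+s_j)\le4\kappa. \tag{A.3}
$$

Group the indices $j\ge2$ by the number $D\in\{\Delta,2\Delta,4\Delta,\dots\}$ for which $D\le d_j<2D$. By (A.3), $D\le4\kappa$, and each group has at most one index with $s_j<D/4$. Set that index aside. Subdivide the remaining indices by the number $\sigma\in\{D/4,D/2,D,\dots\}$ for which $\sigma\le s_j<2\sigma$. Note that $\sigma\le\kappa$.

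*Step 3: counting one subgroup.* Fix $(D,\sigma)$ and put $\omega_j=g_j/s_j$. For $i<j$ in this subgroup, divide the inequalities (A.2) by $s_i$ and $s_j$, respectively, and add them:

$$
(\omega_i-\omega_j)^\top(x_i-x_j)\ge(f_i-f_j)\Big(\frac1{s_i}-\frac1{s_j}\Big)+\frac{D}{2\sigma}.
$$

Let $H=w+2D$. Since $0\le f_j-\lambda\le w+d_j<H$, the numbers

$$
\phi_j=\frac{f_j-\lambda}{H}-\frac{\sigma}{s_j}
$$

lie in $[-1,1]$. The inequality $ab\ge-(a-b)^2/4$ yields

$$
(f_i-f_j)\Big(\frac1{s_i}-\frac1{s_j}\Big)\ge-\frac{H}{4\sigma}(\phi_i-\phi_j)^2.
$$

Cover $[-1,1]$ by $O(\sqrt{1+w/\Delta})$ intervals of length $\sqrt{D/H}$. The indices whose $\phi_j$ lie in one interval satisfy (A.1) with $\rho=D/(4\sigma)\le1$. By Step 1, the subgroup has $O\big((\sigma/D)^{(n-1)/2}\sqrt{1+w/\Delta}\big)$ members.

*Step 4: summation.* Because $n\ge2$, the sum over $\sigma\le\kappa$ is a geometric series of order $(\kappa/D)^{(n-1)/2}\sqrt{1+w/\Delta}$. This also accounts for the index set aside, since $D\le4\kappa$. The sum over $D\ge\Delta$ is again geometric. Adding the index $j=1$ gives the stated bound. ∎

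## Appendix B. Proof of Proposition 4

*Step 1: from cuts to an instance.* Suppose that we have points $z_i$ in the unit ball and vectors $g_i$ with $\|g_i\|\le1$ such that the functions $\ell_i(x)=b_i+g_i^\top(x-z_i)$ satisfy

$$
\ell_i(0)\le1,\qquad \ell_i(z_j)\le a_j\quad\text{for }j\ne i. \tag{B.1}
$$

Take $\mathcal X$ and $\Xi$ as in (8), $c=0$, and

$$
Q(x,\xi)=\min\big\{y:\ y\ge1,\ \ y\ge\ell_i(x)-(b_i-a_i)(1-\xi_i)\ \text{ for all }i\big\}.
$$

By (B.1), $Q(0,\xi)=1$ and $Q(z_j,\xi)=a_j+(b_j-a_j)\xi_j$. Moreover, $v^\star=1$, and we may take $G=R=1$. It remains to construct points and vectors satisfying (B.1).

*Step 2: radii and slopes.* Set $s_0=r_0=1$ and

$$
s_{p+1}=s_p-\frac{2\Delta}{\beta_p-\beta_{p+1}},\qquad r_{p+1}=r_p-\frac{2(\beta_p-\beta_{p+1})}{s_p+s_{p+1}} .
$$

By (9), every $s_p$ lies in $[1/2,1]$. Since $\beta_0-\beta_{P-1}\le1/4$, every $r_p$ does too.

Let $\varphi$ be the convex function with $\varphi(r_0)=\beta_0$ whose derivative linearly interpolates the points $(r_p,s_p)$. The recursion gives $\varphi(r_p)=\beta_p$. The tangent at either endpoint of $[r_{p+1},r_p]$ lies below $\varphi$ at the other endpoint by

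$$
\tfrac12(s_p-s_{p+1})(r_p-r_{p+1})=\frac{2\Delta}{s_p+s_{p+1}}\ge\Delta.
$$

By convexity, the gap between $\varphi$ and a tangent does not decrease away from the point of tangency. Hence

$$
\beta_p+s_p(r_{p'}-r_p)\le\beta_{p'}-\Delta\qquad\text{for }p'\ne p. \tag{B.2}
$$

*Step 3: directions.* Let $E^+$ be a $\sqrt{8\Delta}$-separated set of unit vectors whose first coordinate is at least $1/\sqrt2$. Let $E^-$ be a $\sqrt{2(\beta_0-1)}$-separated set of unit vectors whose first coordinate is at most $-1/\sqrt2$. For small $c_0$, the packing estimate allows $|E^+|=M$ and $|E^-|\ge c_0(\beta_0-1)^{-(n-1)/2}$. A vector in $E^+$ and a vector in $E^-$ have a nonpositive inner product.

Ring $p$ consists of the points $z=r_p\omega$, with $g=s_p\omega$, for $\omega\in E^+$. The function $\ell$ of such a point has the following value at a different ring point $r_{p'}\omega'$:

$$
\beta_p+s_p(r_{p'}-r_p)-\tfrac12s_pr_{p'}\|\omega-\omega'\|^2\le\beta_{p'}-\Delta.
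$$

The inequality follows from (B.2) if $p'\ne p$. If $p'=p$, it follows from $s_pr_p\ge1/4$ and $\|\omega-\omega'\|^2\ge8\Delta$. At the origin and on $E^-$, we have $\ell\le\beta_p-s_pr_p\le1$.

The free points are $z=\omega$, with $g=\omega$, for $\omega\in E^-$. At another free point $\omega'$, the function $\ell$ of such a point is at most $\beta_0-\|\omega-\omega'\|^2/2\le1$. At the origin and at every ring point, it is at most $\beta_0-1\le1$. All apparent values are at least 1, so (B.1) holds. It continues to hold if points are omitted. ∎
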